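\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Causal inference with ordinal outcomes on any scale: copula-based estimation, minimax rates and sensitivity analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a known copula links the two potential outcomes, the probability that treatment benefits a unit is identified. He and Li (2026) showed that a one-step estimator of this probability is efficient if the number of outcome levels is fixed, the copula is fixed, and the conditional margins stay away from zero and one. We remove all three restrictions for a class of copulas that contains the Gaussian, Clayton, Gumbel and Frank families. The main tool is an inequality that bounds the linearization error of the map from margins to joint law by a Kullback--Leibler divergence. It yields a finite-sample expansion for discrete, continuous and mixed outcomes, and for every bounded function of the two potential outcomes. We then determine the minimax risk given black-box nuisance estimates, jointly in the sample size, the nuisance errors, the number of levels and Kendall's $\tau$. The lower bound holds for every copula, and the one-step estimator attains it throughout the four families. We also obtain simultaneous confidence bands for the sensitivity curve.
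\end{abstract}

\noindent\textbf{Keywords:} Causal inference; Copula; Kendall's tau; Minimax rate; Ordinal outcomes; Semiparametric efficiency.

\section{Introduction}

Disease stages, symptom scores and survey ratings can be ordered but have no natural numerical scale. For such outcomes a treatment is often summarized by $\psi=\pr\{Y(1)>Y(0)\}$, the fraction of units that would do better under treatment than under control. The margins of the potential outcomes only bound this quantity \citep{lu2018}. \citet{heli2026} identify it by joining the conditional margins with a copula, whose parameter they vary in a sensitivity analysis.

Their Theorem~1 states that a one-step estimator of $\psi$ is efficient when the propensity score and the conditional margins are estimated at rate $o_p(n^{-1/4})$ in $L_2$. The theorem has three limitations. First, the true and fitted margins must be bounded away from zero and one, which fails in a proportional odds model with a normal covariate. Second, its constants and its error norm depend on the number of levels $L$, so it does not address fine or continuous scales. Third, the copula is fixed, although sensitivity curves are drawn up to values of Kendall's $\tau$ close to one, where the second derivatives of the copula diverge.

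In this paper we remove these limitations. Let $\epsilon_e$ be the $L_2$ error of the fitted propensity score, and let $\epsilon^2$ be the Kullback--Leibler error of the fitted outcome distributions. Theorem~\ref{thm:main} gives a finite-sample expansion in terms of $\epsilon_e$ and $\epsilon$, with no condition on the margins or on the outcome scale. Theorem~\ref{thm:minimax} shows that the resulting bound on the risk,
\begin{equation}\label{eq:rate}
r_n=\min\left[1,\ \min\left(L,\frac1{1-\tau}\right)\left\{n^{-1/2}+\epsilon_e\epsilon+\min\left(\epsilon,\frac{\epsilon^2}{1-|\tau|}\right)\right\}\right],
\end{equation}
is minimax for the Gaussian, Clayton, Gumbel and Frank copulas, up to constants free of all five arguments. No copula, smooth or not, admits a smaller order. A change of loss cannot be avoided: without the boundary condition, margins that are uniformly accurate to order $n^{-\gamma}$ do not guarantee root-$n$ estimation for any $\gamma<1/2$. Proposition~\ref{prop:fixed} gives a version for fixed $L$ that contains the theorem of He and Li as a special case.

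Several lines of work are related. \citet{lu2025} develop semiparametric estimators under a known copula for continuous post-treatment variables, and \citet{escanciano2026} study debiasing for functionals of conditional distributions. Our minimax framework is the structure-agnostic one of \citet{balakrishnan2023}. Within it, \citet{jin2025} obtain the rate $n^{-1/2}+\epsilon_e\epsilon+\epsilon^2$ for fixed functionals of generalized regressions with $L_2$ errors. The new features of \eqref{eq:rate} are its validity at the boundary and its sharp dependence on $L$ and $\tau$. Higher-order estimators \citep{robins2008,chernozhukov2026} can do better when the nuisance errors are well approximated in a working space, which we do not assume. Conditions that let copula derivatives grow at the boundary were used by \citet{omelka2009} and \citet{segers2012}, and the first derivative of a copula model in its margins is classical \citep{bickel1993}. Our contribution there is a global second-order bound that is uniform over all margins.

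\section{Estimands and copula-based identification}

We observe $n$ independent copies of $O=(Y,A,X)$, where $A$ is a binary treatment, $X$ contains the covariates and $Y=Y(A)$ is real-valued. We write $L<\infty$ when $Y\in\{0,\ldots,L-1\}$. Otherwise the outcome may be discrete, continuous or mixed. Let $e(x)=\pr(A=1\mid X=x)$, $e_1=e$ and $e_0=1-e$.

\begin{assumption}\label{a:causal}
(i) $\{Y(0),Y(1)\}\ind A\mid X$. (ii) $e_*\le e(X)\le1-e_*$ for a constant $e_*\in(0,1/4]$.
\end{assumption}

Then $F_a(y\mid x)=\pr\{Y(a)\le y\mid X=x\}$ equals $\pr(Y\le y\mid A=a,X=x)$. We write $F_x$ for the pair $\{F_1(\cdot\mid x),F_0(\cdot\mid x)\}$, and identify distribution functions with their laws.

\begin{assumption}\label{a:copula}
For a known copula $C$, $\pr\{Y(1)\le y_1,Y(0)\le y_0\mid X\}=C\{F_1(y_1\mid X),F_0(y_0\mid X)\}$.
\end{assumption}

Fix a measurable $w:\mathbb R^2\to[0,1]$ and let $(U,V)$ have distribution function $C$. For a pair of distributions $F=(F_1,F_0)$ with quantile functions $F_a^{-1}$, put
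\[
W(u,v)=w\{F_1^{-1}(u),F_0^{-1}(v)\},\qquad m(F)=E\{W(U,V)\}.
\]
The estimand $\psi_w=E[w\{Y(1),Y(0)\}]$ is identified as $E\{m(F_X)\}$. The choice $w=\one(y_1>y_0)$ gives $\psi$. For this choice and $L<\infty$,
\begin{equation}\label{eq:m}
m(F)=\sum_{k=0}^{L-2}\{C(u_{k+1},v_k)-C(u_k,v_k)\},\qquad u_k=F_1(k),\quad v_k=F_0(k).
\end{equation}

Throughout, $\bar u=u(1-u)$. The following condition allows unbounded copula densities and tail dependence.

\begin{assumption}\label{a:smooth}
The copula is four times continuously differentiable on $(0,1)^2$, with density $c$. There is $\kappa\ge1$ such that, for $1\le i+j\le2$, the function $k_{ij}=\bar u^i\bar v^j|\partial_u^i\partial_v^jc|$ satisfies
\[
\sup_u\int_0^1k_{ij}(u,v)\,dv\le\kappa^{i+j},\qquad \sup_v\int_0^1k_{ij}(u,v)\,du\le\kappa^{i+j}.
\]
\end{assumption}

By the \emph{four families} we mean the Gaussian ($|\rho|<1$), Clayton ($\rho>0$), Gumbel ($\rho\ge1$) and Frank ($\rho\in\mathbb R$) copulas.

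\begin{proposition}[Standard families]\label{prop:families}
Every member of the four families satisfies Assumption~\ref{a:smooth} with $\kappa=K_0/(1-|\tau|)$, where $\tau$ is its Kendall's tau and $K_0$ is an absolute constant.
\end{proposition}

All proofs are in the Supplementary Material. To linearize $m$, write $c_u=\partial_uc$ and $c_v=\partial_vc$, and set
\begin{equation}\label{eq:h}
h_1(s)=\int_0^1W(s,v)c(s,v)\,dv-m(F)+\iint W(u,v)c_u(u,v)\{\one(s\le u)-u\}\,du\,dv .
\end{equation}
Define $h_0$ by exchanging the two coordinates, and let
\[
\varphi_a(y;F)=E\{h_a(U)\mid F_a^{-1}(U)=y\}.
\]
This is the average of $h_a$ over the interval from $F_a(y-)$ to $F_a(y)$ when $y$ is an atom, and $h_a\{F_a(y)\}$ otherwise. In the setting of \eqref{eq:m} it reduces to the expression of \citet{heli2026},
\begin{equation}\label{eq:phi}
\varphi_a(y;F)=\sum_{k:\,0<F_a(k)<1}\Delta_{ak}\{\one(y\le k)-F_a(k)\}.
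\end{equation}
Here $\Delta_{1k}=C_u(u_k,v_{k-1})-C_u(u_k,v_k)$, $\Delta_{0k}=C_v(u_{k+1},v_k)-C_v(u_k,v_k)$ and $v_{-1}=0$.

Our bounds involve a scale factor $\Lambda$. Any of the following choices that applies may be used:
\begin{enumerate}
\item[(a)] $\Lambda=\kappa$, for every $w$ and every outcome scale;
\item[(b)] $\Lambda=L$, for $w=\one(y_1>y_0)$ and $L<\infty$;
\item[(c)] $\Lambda=1$, for $w=\one(y_1>y_0)$, $L<\infty$, and a Gaussian or Frank copula with $\tau\le0$ and with $\kappa$ as in Proposition~\ref{prop:families}.
\end{enumerate}
For two pairs $F$ and $\hat F$, let $D(F\|\hat F)=\sum_a\KL(F_a\|\hat F_a)$ and
\[
R(F,\hat F)=m(F)-m(\hat F)-\sum_{a=0}^1\int\varphi_a(y;\hat F)\,dF_a(y).
\]

\begin{proposition}[Entropy bound for the copula map]\label{prop:entropy}
Under Assumption~\ref{a:smooth} there is an absolute constant $K$ such that, whenever $D=D(F\|\hat F)<\infty$,
\[
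|m(F)-m(\hat F)|\le K\Lambda D^{1/2},\qquad |R(F,\hat F)|\le K\Lambda\min(\kappa D,\ D^{1/2}+D).
\]
\end{proposition}

\begin{remark}
Choice (a) is uniform in $w$. The joint law can therefore be linearized in its margins with total variation error at most $K\kappa^2D$, whatever the margins are. The proof uses Hardy's inequality to dominate the Hessian of $m$ by that of the negative entropy. Integrating such a domination is the descent lemma of \citet{bauschke2017}.
\end{remark}

\begin{remark}
Exchanging the arms extends choices (b) and (c) to the other two estimands of He and Li, $\phi=1-\pr\{Y(0)>Y(1)\}$ and $\xi=\phi+\psi-1$. All upper bounds below carry over to them.
\end{remark}

\section{Semiparametric estimation and inference}

Define the score
\[
\Psi(O)=m(F_X)+\sum_{a=0}^1\frac{\one(A=a)}{e_a(X)}\varphi_a(Y;F_X).
\]

\begin{proposition}[Efficient influence function]\label{prop:eif}
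Under Assumptions~\ref{a:causal}--\ref{a:smooth}, the efficient influence function of $\psi_w$ in the nonparametric model is $IF=\Psi-\psi_w$. It satisfies $E(IF^4)\le K\Lambda^4$, where $K$ depends only on $e_*$.
\end{proposition}

Let $\hat e$ take values in $[e_*,1-e_*]$, and let $\hat F_x$ be a pair of fitted distributions on the outcome scale. We take these fits from an independent sample and condition on them. Cross-fitting with a fixed number of equal folds \citep{chernozhukov2018} is covered by applying the bounds to each fold. Let $\hat\Psi$ be the score computed from the fits and $\hat E$ the empirical mean. The one-step estimator and its variance estimator are
\[
\hat\psi_w=\hat E(\hat\Psi),\qquad \hat\sigma^2=\hat E\{(\hat\Psi-\hat\psi_w)^2\}.
\]
We measure the nuisance errors by numbers $\epsilon_e$ and $\epsilon$ such that
\begin{equation}\label{eq:errors}
\|\hat e-e\|_2\le\epsilon_e,\qquad E\{D(F_X\|\hat F_X)\}\le\epsilon^2 .
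\end{equation}
By overlap, the last expectation is within a factor $1/e_*$ of the excess logarithmic loss of the outcome model.

\begin{theorem}[Expansion for arbitrary margins and scales]\label{thm:main}
Suppose that Assumptions~\ref{a:causal}--\ref{a:smooth} and \eqref{eq:errors} hold with $\epsilon\le1$, and put $\zeta=\min(1,\kappa\epsilon)$. Then
\[
E\bigl|\hat\psi_w-\psi_w-\hat E(IF)\bigr|\le K\Lambda\bigl\{\epsilon_e\epsilon+\min(\epsilon,\kappa\epsilon^2)+n^{-1/2}(\epsilon_e+\zeta^{1/3})\bigr\},
\]
where $K$ depends only on $e_*$.

Let the law, the outcome scale, $w$ and the copula vary with $n$, and write $\sigma^2=E(IF^2)$. If $\epsilon_e+\kappa\epsilon=o_p(1)$, $\epsilon_e\epsilon+\kappa\epsilon^2=o_p(n^{-1/2})$ and $\liminf\sigma/\Lambda>0$, then
\[
n^{1/2}(\hat\psi_w-\psi_w)/\sigma\Rightarrow\mathcal N(0,1),\qquad \hat\sigma/\sigma=1+o_p(1).
\]
\end{theorem}

For a fixed copula, choice (a) makes $\Lambda$ a constant. Errors of order $o_p(n^{-1/4})$ then give efficient inference for any number of levels, with rare or empty levels allowed. As an illustration, suppose that $Y(a)$ is obtained by thresholding $\eta_a(X)$ plus a standard logistic error, and that the fit replaces $\eta_a$ by $\hat\eta_a$. The negative logistic log density has second derivative at most $1/2$, and thresholding cannot increase a divergence. One may therefore take $\epsilon^2=\sum_a\|\hat\eta_a-\eta_a\|_2^2/4$, for any set of thresholds and for unbounded $\eta_a$.

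When $L$ is fixed, two derivatives of $C$ and a loss on the cumulative probabilities are enough. Let
\[
d(u,\hat u)=\min\left\{|u-\hat u|,\frac{(u-\hat u)^2}{\hat u(1-\hat u)}\right\},\qquad \tilde\epsilon^{\,2}=\sum_{a=0}^1\sum_{k=0}^{L-2}E\bigl[d\{F_a(k\mid X),\hat F_a(k\mid X)\}\bigr],
\]
and write $\|\hat F-F\|_2^2=\sum_{a,k}E\{\hat F_a(k\mid X)-F_a(k\mid X)\}^2$, which is at most $\tilde\epsilon^{\,2}$.

\begin{proposition}[Fixed scale]\label{prop:fixed}
Fix a law satisfying Assumptions~\ref{a:causal}--\ref{a:copula} with $L<\infty$, and define the score for $\psi$ by \eqref{eq:m} and \eqref{eq:phi}. Let $J\subseteq(0,1)$ be an interval containing all true and fitted margins at levels $k\le L-2$. Suppose that $C$ is twice continuously differentiable on $J^2$, and that $\bar u|C_{uu}|+(\bar u\bar v)^{1/2}|C_{uv}|+\bar v|C_{vv}|$ is bounded there. If $\epsilon_e+\tilde\epsilon=o_p(1)$, then
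\[
\hat\psi-\psi=\hat E(IF)+O_p\bigl(\tilde\epsilon^{\,2}+\epsilon_e\|\hat F-F\|_2\bigr)+o_p(n^{-1/2}).
\]
Independence of the fits may be replaced by the condition that $\hat\Psi$ lies in a fixed Donsker class.
\end{proposition}

For compact $J$ we have $\tilde\epsilon=O(\|\hat F-F\|_2)$, and the proposition gives Theorem~1 of \citet{heli2026}. The choice $J=(0,1)$ drops their boundary condition. It is available under Assumption~\ref{a:smooth}, by \eqref{eq:segers} below.

\section{Sensitivity analysis}

\subsection{The cost of strong dependence}

We now ask how accurately each point of a sensitivity curve can be estimated. Let $X$ be uniform on $(0,1)$. Given fits $(\hat e,\hat F)$, let $\mathcal P(\hat e,\hat F)$ be the set of observed-data laws on $L$ levels that satisfy Assumption~\ref{a:causal}(ii) and \eqref{eq:errors}. Each such law is compatible with Assumptions~\ref{a:causal}(i) and~\ref{a:copula}. The best guarantee that can be drawn from \eqref{eq:errors} is
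\[
\mathcal R=\sup_{\hat e,\hat F}\ \inf_{\tilde\psi}\ \sup_{P\in\mathcal P(\hat e,\hat F)}E_P|\tilde\psi-\psi(P)|,
\]
where the estimator $\tilde\psi$ may use the data, the fits, the copula, $\epsilon_e$ and $\epsilon$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $2\le L<\infty$, $0\le\epsilon_e\le1$ and $n^{-1/2}\le\epsilon\le1$. Define $r_n$ by \eqref{eq:rate}, with $1/0=\infty$.
\begin{enumerate}
\item[(i)] For every copula with Kendall's tau equal to $\tau$, $\mathcal R\ge r_n/K$, where $K$ is an absolute constant.
\item[(ii)] For every member of the four families, $\mathcal R\le Kr_n$, where $K$ depends only on $e_*$. The one-step estimator truncated to $[0,1]$ attains this bound.
\end{enumerate}
\end{theorem}

The risk grows linearly with $L$ until $L$ reaches $1/(1-\tau)$, and further levels cost nothing. Strong positive dependence inflates both the sampling term and the bias, while strong negative dependence inflates only the bias. For every $L$, the braces in \eqref{eq:rate} are of order $n^{-1/2}$ if and only if
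\[
\epsilon_e\epsilon=O(n^{-1/2}),\qquad \epsilon=O\bigl\{(1-|\tau|)^{1/2}n^{-1/4}+n^{-1/2}\bigr\}.
\]
Once $1-|\tau|\le\epsilon$, the outcome error enters at first order for every estimator. These are worst-case statements, and particular laws can be easier.

The next result explains why we do not use an unweighted norm of the margins. Define $\mathcal R_\infty(t)$ as $\mathcal R$, but with \eqref{eq:errors} replaced by $e=\hat e=1/2$ and $\sup_{a,k,x}|\hat F_a(k\mid x)-F_a(k\mid x)|\le t$.

\begin{proposition}[Unweighted errors do not suffice]\label{prop:fail}
For all $n$ and all sufficiently small $t$, the following bounds hold with $K$ depending only on the copula.
\begin{enumerate}
\item[(i)] If $L=2$, then $\mathcal R_\infty(t)\ge t/K$ for Clayton and Gumbel copulas with $\tau>0$, and $\mathcal R_\infty(t)\ge t\{\log(1/t)\}^{-1/2}/K$ for Gaussian copulas with $\tau\ne0$.
\item[(ii)] If $L=1/t$ is even, then $\mathcal R_\infty(t)\ge t/4$ for the independence copula.
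\end{enumerate}
\end{proposition}

\subsection{Simultaneous confidence bands}

Let $\psi_w(\rho)$ be the functional $E\{m(F_X)\}$ computed with copula parameter $\rho$, and index the scores in the same way. Let $N_1,\ldots,N_n$ be independent standard normal variables, independent of the data.

\begin{proposition}[Uniform inference]\label{prop:band}
Fix $w$ and a law satisfying Assumption~\ref{a:causal}, on any outcome scale. Let $\mathcal J$ be a compact interval in the interior of the parameter range of one of the four families. If $\epsilon_e=o_p(1)$ and $\epsilon_e\epsilon+\epsilon^2=o_p(n^{-1/2})$, then $n^{1/2}\{\hat\psi_w(\rho)-\psi_w(\rho)\}$ converges weakly, in the supremum norm on $\mathcal J$, to the centred Gaussian process with covariance $E(IF_\rho IF_{\rho'})$. Conditionally on the data, the process
\[
n^{-1/2}\sum_{i=1}^nN_i\{\hat\Psi_\rho(O_i)-\hat\psi_w(\rho)\}
\]
converges weakly in probability to the same limit.
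\end{proposition}

Let $\hat q$ be the conditional $1-\alpha$ quantile of the supremum norm of the last process. Unless the limit vanishes identically, the band $\hat\psi_w(\rho)\pm n^{-1/2}\hat q$ covers the whole curve on $\mathcal J$ with probability tending to $1-\alpha$.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proofs for the copula map}

The constant $K$ may change from line to line, and in this section it is absolute. We use Hardy's inequalities on $(0,1)$ \citep[Theorems 327 and 328]{hardy1952},
\begin{equation}\label{eq:hardy}
\Bigl\|s\mapsto\frac1s\int_0^sg\Bigr\|_2\le2\|g\|_2,\qquad \Bigl\|s\mapsto\int_s^1\frac{g(u)}u\,du\Bigr\|_4\le4\|g\|_4,
\end{equation}
and the entropy inequality $\int Z\,dP\le\KL(P\|Q)+\log\int\exp(Z)\,dQ$.

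\subsection*{Proof of Proposition~\ref{prop:families}}

Put $\mathsf D_1=\bar u\partial_u$, $\mathsf D_0=\bar v\partial_v$, $s_a=\mathsf D_a\log c$ and $\kappa_\tau=1/(1-|\tau|)$. Then
\[
\bar uc_u=cs_1,\qquad \bar u^2c_{uu}=c\{s_1^2+\mathsf D_1s_1-(1-2u)s_1\},\qquad \bar u\bar vc_{uv}=c(s_1s_0+\mathsf D_0s_1).
\]
All four copulas are symmetric in their arguments, so it suffices to show that
\begin{equation}\label{eq:suff}
\begin{aligned}
E(s_1^2\mid U=u)+E(s_1^2\mid V=v)&\le K\kappa_\tau^2,\\
|\mathsf D_1s_1|+|\mathsf D_0s_1|&\le K(\kappa_\tau^2+|s_1|).
\end{aligned}
\end{equation}

\emph{Gaussian.} Let $x=\Phi^{-1}(u)$, $y=\Phi^{-1}(v)$ and $\nu=(1-\rho^2)^{1/2}$. Then $\nu=\cos(\pi\tau/2)\ge1-|\tau|$. With $z=(y-\rho x)/\nu$ and $\tilde z=(x-\rho y)/\nu$,
\begin{equation}\label{eq:gauss}
C_u=\Phi(z),\qquad c=\frac{\Phi'(z)}{\nu\Phi'(y)}=\frac{\Phi'(\tilde z)}{\nu\Phi'(x)}.
\end{equation}
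Let $\lambda(x)=\bar u/\Phi'(x)$, so that $\mathsf D_1=\lambda(x)\partial_x$. By Mills' inequality $(1+|x|)\lambda(x)$ is bounded, and hence so is $\lambda'=1-2u+x\lambda$. The two forms of $c$ give
\[
s_1=\lambda(x)\rho z/\nu=\lambda(x)(x-\tilde z/\nu).
\]
Since $z$ is standard normal given $U$, and $\tilde z$ is standard normal given $V$, the first line of \eqref{eq:suff} follows. The second follows from $\mathsf D_1s_1=\lambda'(x)s_1-\lambda(x)^2\rho^2/\nu^2$ and $\mathsf D_0s_1=\lambda(x)\lambda(y)\rho/\nu^2$.

\emph{Clayton.} Here $\kappa_\tau=1+\rho/2$ and $c=(1+\rho)(uv)^{-\rho-1}Q^{-2-1/\rho}$, where $Q=u^{-\rho}+v^{-\rho}-1$. With $p=u^{-\rho}/Q\in(0,1)$,
\[
s_1=(1-u)\{(2\rho+1)p-\rho-1\},\qquad u\partial_up=-\rho p(1-p),\qquad v\partial_vp=\rho pv^{-\rho}/Q.
\]
The last two expressions are at most $\rho$ in absolute value, which gives \eqref{eq:suff}.

\emph{Gumbel.} Here $\kappa_\tau=\rho$. Let $x=-\log u$, $y=-\log v$ and $r=(x^\rho+y^\rho)^{1/\rho}$. Then
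\[
c=\exp(x+y-r)(xy)^{\rho-1}r^{1-2\rho}(r+\rho-1).
\]
Put $p=(x/r)^\rho$, $q=r/(r+\rho-1)$ and $\chi=(1-u)/x$. We have $\mathsf D_1=-\chi x\partial_x$, similarly for $\mathsf D_0$, and
\[
s_1=-(1-u)(1-p^{1-1/\rho})-\chi\{\rho-1-(2\rho-1)p+pq\}.
\]
Each of $u,\chi,p,p^{1-1/\rho},q$ lies in $[0,1]$. Applying $x\partial_x$ or $y\partial_y$ to any of them gives at most $\rho$ in absolute value, because
\begin{gather*}
x\partial_xu=-xu,\qquad x\partial_x\chi=u-\chi,\qquad x\partial_x\log p=-y\partial_y\log p=\rho(1-p),\\
x\partial_xq=pq(1-q),\qquad y\partial_yq=(1-p)q(1-q).
\end{gather*}
Thus \eqref{eq:suff} holds.

\emph{Frank.} Kendall's tau is odd in $\rho$, and for $\rho>0$,
\[
1-\tau=\frac4\rho\Bigl\{1-\frac1\rho\int_0^\rho\frac{t\,dt}{\exp(t)-1}\Bigr\}\le\frac4\rho .
\]
Hence $|\rho|\le4\kappa_\tau$. Direct differentiation gives
\begin{equation}\label{eq:frank}
\partial_u\log c=\rho(2C_u-1),\qquad C_{uu}=-\rho C_u(1-C_u).
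\end{equation}
In particular $|c_u|\le|\rho|c$, so $\partial_vC_u=c\le1+\int|c_u|\,du\le1+|\rho|$. Now \eqref{eq:suff} follows from $s_1=\bar u\rho(2C_u-1)$. \qed

\subsection*{Proof of Proposition~\ref{prop:entropy}}

A hat on $W$, $h_a$, $\varphi_a$ or $b_a$ means that it is computed from $\hat F$.

\medskip\noindent\emph{Step 1: An envelope.}
Let $b_a(y)=E\{\log(1/\bar U)\mid F_a^{-1}(U)=y\}$. Then $b_a>1$, and Jensen's inequality gives
\begin{equation}\label{eq:b}
\int\exp(b_a/2)\,dF_a\le\int_0^1\bar u^{-1/2}\,du=\pi .
\end{equation}
By \eqref{eq:h} and Assumption~\ref{a:smooth},
\[
|h_a(s)|\le1+\kappa\Bigl(\int_s^1\frac{du}u+\int_0^s\frac{du}{1-u}\Bigr)\le2\kappa\log(1/\bar s).
\]
Fubini's theorem gives $\int h_a=0$. Under choice (a) we therefore have, for every pair $F$,
\begin{equation}\label{eq:env}
\int\varphi_a\,dF_a=0,\qquad|\varphi_a|\le2\Lambda b_a .
\end{equation}

\medskip\noindent\emph{Step 2: Derivatives along a segment.}
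Let $F_t=\hat F+t(F-\hat F)$, with components $F_{at}$, and let $\mu(t)=m(F_t)$. On $(0,1)$ define
\[
f_a=\frac{dF_a}{d\hat F_a}\circ\hat F_a^{-1},\qquad f_{at}=1+t(f_a-1),\qquad T_{at}(u)=\int_0^uf_{at}.
\]
For $t<1$, the map $T_{at}$ is an increasing bijection of $(0,1)$ that carries the measure $f_{at}(u)\,du$ to Lebesgue measure. Since $\hat F_a^{-1}(u)\le y$ exactly when $u\le\hat F_a(y)$, we have $T_{at}\circ\hat F_a=F_{at}$. The function
\[
j_t(u,v)=c\{T_{1t}(u),T_{0t}(v)\}f_{1t}(u)f_{0t}(v)
\]
is the density of the distribution function $C\{T_{1t}(u),T_{0t}(v)\}$. Its image under $(\hat F_1^{-1},\hat F_0^{-1})$ has distribution function $C(F_{1t},F_{0t})$. Therefore $\mu(t)=\iint\hat Wj_t$ for $0\le t<1$.

Put $I(t)=\sum_a\int(f_a-1)^2/f_{at}$. We claim that
\begin{equation}\label{eq:I}
\int_0^1(1-t)I(t)\,dt=D,\qquad\int_0^1I(t)^{1/2}\,dt\le\pi D^{1/2}.
\end{equation}
The identity is Taylor's formula for $t\mapsto f_{at}\log f_{at}$. For the inequality, Cauchy--Schwarz gives $(f_a^{1/2}+1)^2\le f_{at}/\bar t$. Hence $\bar tI(t)\le\sum_a\int(f_a^{1/2}-1)^2\le D$.

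Fix $t\in(0,1)$. Define $g_a$ by $g_a\circ T_{at}=(f_a-1)/f_{at}$, and let $G_a(s)=\int_0^sg_a$. Then $\int g_a=0$, $\sum_a\|g_a\|_2^2=I(t)$ and $\partial_tT_{at}=G_a\circ T_{at}$. The first inequality in \eqref{eq:hardy}, used at both endpoints, and Cauchy--Schwarz give
\begin{equation}\label{eq:G}
\|s\mapsto G_a(s)/\bar s\|_2\le4\|g_a\|_2,\qquad G_a(s)^2\le\bar s\,\|g_a\|_2^2 .
\end{equation}
For each $(u,v)$, $j_t$ is twice continuously differentiable in $t\in[0,1)$. After changing variables by $(T_{1t},T_{0t})$,
\begin{align*}
\|\partial_tj_t\|_1&=\iint\bigl|c_uG_1+c_vG_0+c(g_1+g_0)\bigr|,\\
\|\partial_t^2j_t\|_1&=\iint\bigl|c_{uu}G_1^2+2c_{uv}G_1G_0+c_{vv}G_0^2+2(c_uG_1+c_vG_0)(g_1+g_0)+2cg_1g_0\bigr|,
\end{align*}
where $g_1,G_1$ are evaluated at $u$ and $g_0,G_0$ at $v$. Set $k_{00}=c$. Up to a numerical factor, each term has absolute value $k_{ij}|\alpha\beta|$, where $\alpha$ and $\beta$ are among $1$, $g_1$, $g_0$, $G_1/\bar u$ and $G_0/\bar v$. Each of these depends on one coordinate only. Cauchy--Schwarz and Assumption~\ref{a:smooth} thus give $\iint k_{ij}|\alpha\beta|\le\kappa^{i+j}\|\alpha\|_2\|\beta\|_2$. By \eqref{eq:G},
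\begin{equation}\label{eq:j}
\|\partial_tj_t\|_1\le K\kappa I(t)^{1/2},\qquad\|\partial_t^2j_t\|_1\le K\kappa^2I(t).
\end{equation}

At $t=0$ the expression for $\partial_tj_t$ holds with $g_a=f_a-1$ and $G_a(u)=\int f_a(s)\{\one(s\le u)-u\}\,ds$. The entropy inequality shows that $\int f_a(s)\log(1/\bar s)\,ds<\infty$. By the calculation in Step~1, this derivative is therefore integrable, and Fubini's theorem gives
\[
\iint\hat W\,\partial_tj_t\big|_{t=0}=\sum_a\int\hat h_af_a=\ell_1+\ell_0,\qquad \ell_a=\int\hat\varphi_a\,dF_a .
\]
The second equality holds because $f_a$ is a function of $\hat F_a^{-1}$. Now integrate the pointwise Taylor formula for $j_t$, as \eqref{eq:I} and \eqref{eq:j} permit. This shows that $\mu'$ exists and is locally absolutely continuous on $[0,1)$, and that $\mu'(0)=\ell_1+\ell_0$. Under choice (a), for almost every $t$,
\begin{equation}\label{eq:mu}
|\mu'(t)|\le K\Lambda I(t)^{1/2},\qquad|\mu''(t)|\le K\Lambda\kappa I(t).
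\end{equation}
By \eqref{eq:I} and \eqref{eq:j}, $j_t$ is Cauchy in $L_1$ as $t\to1$. The laws $C(F_{1t},F_{0t})$ thus converge in total variation. Their limit is $C(F_1,F_0)$ because $C$ is continuous. Hence $\mu$ is continuous at $t=1$.

\medskip\noindent\emph{Step 3: Choice (b).}
Assumption~\ref{a:smooth} implies
\begin{equation}\label{eq:segers}
\bar u|C_{uu}|\le\kappa,\qquad\bar v|C_{vv}|\le\kappa,\qquad\max(\bar u,\bar v)\,c\le2\kappa .
\end{equation}
Indeed, the second derivative of $u\mapsto C(u,v)-C(u,v')$ is $\int_{v'}^vc_u$, which is bounded by $\kappa/\bar u$. Passing through second differences, the bound persists as $v'\to0$. Also $\liminf_{v\to0}\bar vc=0$ by integrability, so $\bar vc\le\int(c+\bar v|c_v|)\,dv\le2\kappa$. The remaining bounds follow by exchanging coordinates.

Now apply \eqref{eq:m} to $F_t$. A coordinate $u_k$ or $v_k$ that equals $0$ or $1$ at some $t\in[0,1)$ is constant in $t$, since $F_a\ll\hat F_a$. The other coordinates are affine in $t$, with slopes $G_1(u_k)$ and $G_0(v_k)$. Compute $\mu'(0)$ from \eqref{eq:m} when one component of $F$ is a point mass at an atom of the fit and the other equals its fit. Comparison with $\mu'(0)=\ell_1+\ell_0$ proves \eqref{eq:phi}. As $|\Delta_{ak}|\le1$, \eqref{eq:env} holds with $\Lambda=L$. By \eqref{eq:G} and \eqref{eq:segers}, each of the $2(L-1)$ terms of \eqref{eq:m} contributes at most $KI^{1/2}$ to $|\mu'|$ and at most $K\kappa I$ to $|\mu''|$. So \eqref{eq:mu} holds with $\Lambda=L$.

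\medskip\noindent\emph{Step 4: Choice (c).}
Let $\mathcal V$ be the union of the vertical segments $\{u_k\}\times(v_{k-1},v_k)$ that lie in the open square. Let $\mathcal H$ be the corresponding union of the horizontal segments $(u_k,u_{k+1})\times\{v_k\}$. For $\rho\le0$, \eqref{eq:gauss} and \eqref{eq:frank} show that $C_u$ is nondecreasing in both arguments. It therefore maps the segments of $\mathcal V$ onto disjoint intervals, and
\begin{equation}\label{eq:disjoint}
\int_{\mathcal V}H(C_u)\,c\,dv\le\int_0^1H\qquad\text{for every measurable }H\ge0 .
\end{equation}
Thus $\sum_k|\Delta_{1k}|\le1$, and $\sum_k|\Delta_{0k}|\le1$ by symmetry. This gives \eqref{eq:env} and the first part of \eqref{eq:mu} with $\Lambda=1$.

For these copulas and fixed $u$, the density $c(u,\cdot)$ is bounded and $C_{uu}(u,v)\to0$ as $v\to0$ or $1$. Also $G_0(0)=G_0(1)=0$. Differentiate \eqref{eq:m} twice and write each difference as an integral along its segment. This gives
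\[
\mu''=-\int_{\mathcal V}\bigl(c_uG_1^2+2c_vG_1G_0+2cG_1g_0\bigr)\,dv+\int_{\mathcal H}c_vG_0^2\,du .
\]
By Cauchy--Schwarz, \eqref{eq:G}, \eqref{eq:segers} and \eqref{eq:disjoint},
\[
\int_{\mathcal V}c|G_1g_0|\,dv\le\|g_1\|_2\|g_0\|_2\Bigl(\int_{\mathcal V}\bar uc^2\,dv\Bigr)^{1/2}\le(2\kappa)^{1/2}I .
\]
The integral over $\mathcal H$ is the mirror image of the first term. By \eqref{eq:G} it remains to show that
\begin{equation}\label{eq:V}
\int_{\mathcal V}\{\bar u|c_u|+(\bar u\bar v)^{1/2}|c_v|\}\,dv\le K\kappa .
\end{equation}
For the Frank copula the integrand is at most $|\rho|c$. For the Gaussian copula, $\bar u|c_u|\le K\kappa|z|c$. Moreover, by \eqref{eq:gauss} and the boundedness of $\lambda$,
\[
(\bar u\bar v)^{1/2}|c_v|\le K\kappa c|\tilde z|\Bigl\{\frac{\Phi'(x)}{\Phi'(y)}\Bigr\}^{1/2}=K\kappa c|\tilde z|\Bigl\{\frac{\Phi'(\tilde z)}{\Phi'(z)}\Bigr\}^{1/2}\le K\kappa c\,\Phi'(z)^{-1/2}.
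\]
Both $|z|$ and $\Phi'(z)^{-1/2}$ are integrable under the standard normal law, and $z=\Phi^{-1}(C_u)$. Hence \eqref{eq:disjoint} gives \eqref{eq:V} for both families.

\medskip\noindent\emph{Step 5: Conclusion.}
We have proved \eqref{eq:env} and \eqref{eq:mu} for each choice of $\Lambda$. Together with \eqref{eq:I} and continuity at $t=1$, they give $|\mu(1)-\mu(0)|\le K\Lambda D^{1/2}$ and $|R|=|\mu(1)-\mu(0)-\mu'(0)|\le K\Lambda\kappa D$.

Finally, $Z=\hat\varphi_a/(4\Lambda)$ has mean zero under $\hat F_a$, and $\int\exp|Z|\,d\hat F_a\le\pi$. Expanding the exponential shows that $\log\int\exp(\pm sZ)\,d\hat F_a\le\pi s^2$ for $0<s\le1$. The entropy inequality then gives $|\int Z\,dF_a|\le D/s+\pi s$. Optimizing over $s$ yields
\begin{equation}\label{eq:ell}
|\ell_a|\le K\Lambda(D^{1/2}+D).
\end{equation}
The triangle inequality now gives $|R|\le K\Lambda(D^{1/2}+D)$. \qed

\section{Proofs for estimation and inference}

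In the first proof below, $K$ depends only on $e_*$.

\subsection*{Proofs of Proposition~\ref{prop:eif} and Theorem~\ref{thm:main}}

\noindent\emph{Step 1: Bias.}
Conditioning on $X$ gives
\begin{equation}\label{eq:biasid}
E(\hat\Psi)-\psi_w=E\Bigl[-R(F_X,\hat F_X)+\sum_a\Bigl\{\frac{e_a(X)}{\hat e_a(X)}-1\Bigr\}\ell_a(X)\Bigr].
\end{equation}
We have $|e_a/\hat e_a-1|\le|\hat e-e|/e_*$ and $\epsilon^2\le\min(\epsilon,\kappa\epsilon^2)$. By Proposition~\ref{prop:entropy}, \eqref{eq:ell} and Cauchy--Schwarz,
\begin{equation}\label{eq:bias}
|E(\hat\Psi)-\psi_w|\le K\Lambda\{\epsilon_e\epsilon+\min(\epsilon,\kappa\epsilon^2)\}.
\end{equation}
This bound uses overlap only for $\hat e$.

\medskip\noindent\emph{Step 2: Efficiency.}
The fourth-moment bound follows from \eqref{eq:b} and \eqref{eq:env}. Let $dP_t=(1+tg)\,dP$ for a bounded function $g(O)$ with mean zero. Apply \eqref{eq:bias} with true law $P_t$, taking the nuisance functions of $P$ as the fits. All conditional likelihood ratios are $1+O(t)$ uniformly, so $\epsilon_e$ and $\epsilon$ may be taken of order $|t|$. Therefore
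\[
\psi_w(P_t)=E_{P_t}(\Psi)+O(t^2)=\psi_w(P)+tE(IF\,g)+O(t^2).
\]
These scores $g$ are dense among square-integrable functions with mean zero. This proves Proposition~\ref{prop:eif}.

\medskip\noindent\emph{Step 3: Stability of the score.}
Fix $x$ and suppress it. We claim that
\begin{equation}\label{eq:stab}
\int|\hat\varphi_a-\varphi_a|\,dF_a\le K\Lambda\kappa(D^{1/2}+D).
\end{equation}
It is enough to treat $a=1$. Let $|g|\le1$, $\int g\,dF_1=0$ and $0<s\le1$. Let $F^\pm$ be the pairs with $dF_1^\pm=(1\pm sg)\,dF_1$ and $F_0^\pm=F_0$. Then $D(F^\pm\|F)\le s^2$, and
\[
D(F^+\|\hat F)+D(F^-\|\hat F)=2D+D(F^+\|F)+D(F^-\|F)\le2D+2s^2 .
\]
By the definition of $R$,
\[
2s\int(\hat\varphi_1-\varphi_1)g\,dF_1=R(F^+,F)-R(F^-,F)-R(F^+,\hat F)+R(F^-,\hat F).
\]
Proposition~\ref{prop:entropy} thus bounds the absolute value of the integral by $K\Lambda\kappa(D/s+s)$. Take $2g$ to be the sign of $\hat\varphi_1-\varphi_1$ minus its mean under $F_1$. The left side of \eqref{eq:stab} is then at most $2|\int(\hat\varphi_1-\varphi_1)g\,dF_1|+|\ell_1|$. Optimizing over $s$ and using \eqref{eq:ell} proves the claim.

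\medskip\noindent\emph{Step 4: The empirical term.}
A divergence bound does not control the variance of $\hat\Psi$, so we separate a part that is small in $L_1$. Let $r_a=dF_a/d\hat F_a$ and $B_a=\{\log r_a>2+\hat b_a/4\}$. On $B_a$ we have $r_a\hat b_a\le4r_a\log r_a\le8(r_a\log r_a-r_a+1)$. Off $B_a$ we have $r_a\le\exp(2+\hat b_a/4)$. With \eqref{eq:b}, these give
\begin{equation}\label{eq:B}
\int_{B_a}\hat b_a\,dF_a\le8D,\qquad\int_{B_a^c}\hat b_a^4\,dF_a\le K .
\end{equation}
Write $\hat\Psi-\Psi=S+T$, where $T=\sum_a\one(A=a)\hat\varphi_a\one_{B_a}/\hat e_a$ and
\begin{gather*}
S=m(\hat F_X)-m(F_X)+\sum_a\one(A=a)\Bigl(\frac1{\hat e_a}-\frac1{e_a}\Bigr)\varphi_a+S_1+S_0,\\
S_a=\frac{\one(A=a)}{\hat e_a}(\hat\varphi_a\one_{B_a^c}-\varphi_a).
\end{gather*}
By \eqref{eq:env} and \eqref{eq:B}, $\|T\|_1\le K\Lambda\epsilon^2$ and $\|S_a\|_4\le K\Lambda$. Together with \eqref{eq:stab}, these bounds give $\|S_a\|_1\le K\Lambda\zeta$. By H\"older's inequality,
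\[
\|S_a\|_2\le\|S_a\|_1^{1/3}\|S_a\|_4^{2/3}\le K\Lambda\zeta^{1/3}.
\]
The difference $m(\hat F_X)-m(F_X)$ has $L_2$ norm at most $K\Lambda\epsilon$ by Proposition~\ref{prop:entropy}. The propensity term has $L_2$ norm at most $K\Lambda\epsilon_e$, since $\int\varphi_a^2\,dF_a\le K\Lambda^2$ for every $x$. Thus
\begin{equation}\label{eq:ST}
\|S\|_2\le K\Lambda(\epsilon_e+\zeta^{1/3}),\qquad\|T\|_1\le K\Lambda\epsilon^2 .
\end{equation}
The bound in Theorem~\ref{thm:main} follows from \eqref{eq:bias}, \eqref{eq:ST} and
\[
\hat\psi_w-\psi_w-\hat E(IF)=\{E(\hat\Psi)-\psi_w\}+(\hat E-E)(S+T).
\]

\medskip\noindent\emph{Step 5: Limits.}
Under the rate conditions the remainder is $o_p(\Lambda n^{-1/2})$. Since $E(IF^4)=O(\sigma^4)$, Lyapunov's theorem gives the normal limit, and the sample variance of $IF/\sigma$ tends to one in probability. The difference between $\hat\sigma$ and the sample standard deviation of $IF$ is at most
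\[
[\hat E\{(S+T)^2\}]^{1/2}\le\{\hat E(S^2)\}^{1/2}+n^{1/2}\hat E|T|=o_p(\Lambda).
\]
This completes the proof. \qed

\subsection*{Proof of Proposition~\ref{prop:fixed}}

Here $K$ may depend on $L$, $J$, $C$ and $e_*$. The term $C(1,v_{L-2})$ of \eqref{eq:m} is linear. For any other term, consider the error of the first-order expansion of $C(u,v)$ about $(\hat u,\hat v)$. Call the coordinate $u$ far if $|u-\hat u|>\hat u(1-\hat u)/2$, and similarly for $v$.

The first derivatives of $C$ lie in $[0,1]$. Replacing a far $u$ by $\hat u$ therefore changes the error by at most $2|u-\hat u|\le4d(u,\hat u)$. If $u$ is not far, then $\bar s\ge\hat u(1-\hat u)/2$ for all $s$ between $\hat u$ and $u$. After the far coordinates are replaced, Taylor's theorem bounds the error by $K\{d(u,\hat u)+d(v,\hat v)\}$. Hence $E|R|\le K\tilde\epsilon^{\,2}$. As $|\Delta_{ak}|\le1$, identity \eqref{eq:biasid} bounds the bias by $K(\tilde\epsilon^{\,2}+\epsilon_e\|\hat F-F\|_2)$.

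The score is a bounded continuous function of the nuisance values, so $\|\hat\Psi-\Psi\|_2=o_p(1)$. It follows that $(\hat E-E)(\hat\Psi-\Psi)=o_p(n^{-1/2})$, by Chebyshev's inequality for independent fits and by asymptotic equicontinuity in the Donsker case. \qed

\section{Proofs for the sensitivity analysis}

The lower bounds use the usual device of random signs on small cells; see \citet{balakrishnan2023} and \citet{jin2025} for related constructions.

\begin{lemma}\label{lem:mix}
Let $F^+$ and $F^-$ be pairs with average $F^\circ$. Let $0\le\delta\le1/2$, and suppose that $\delta=0$ or $F_0^+=F_0^-$. Put $F^\dagger=F^\circ+\delta(F^+-F^\circ)$. With $X$ uniform, suppose that $\mathcal P$ contains the law with constant nuisance values $(1/2,F^\dagger)$, and every law for which $\{e(x),F_x\}$ takes only the two values $\{(1\pm\delta)/2,F^\pm\}$. Then
\[
\inf_{\tilde\psi}\sup_{P\in\mathcal P}E_P|\tilde\psi-\psi(P)|\ge\frac12|\bar m-m(F^\dagger)|,\qquad\text{where }\bar m=\frac{m(F^+)+m(F^-)}2 .
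\]
\end{lemma}

\begin{proof}
Divide $(0,1)$ into $M$ equal cells, and choose between the two values by independent fair signs, one for each cell. Averaged over its sign, the law of $(A,Y)$ in a cell has propensity score $1/2$, treated margin $F_1^\circ+\delta(F_1^+-F_1^\circ)$ and control margin $F_0^\circ-\delta(F_0^+-F_0^\circ)=F_0^\circ$. These are the values $(1/2,F^\dagger)$.

The $X_i$ fall in distinct cells with probability at least $1-n^2/M$. On this event the data have the same distribution under the mixture as under the constant law. Under the mixture, $E|\psi-\bar m|\le M^{-1/2}$. The Bayes risk under the mixture and the risk at the constant law therefore sum to at least $(1-n^2/M)|\bar m-m(F^\dagger)|-M^{-1/2}$. Let $M\to\infty$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:minimax}}

Write $\Lambda_\tau=\min\{L,1/(1-\tau)\}$ and $\kappa_\tau=1/(1-|\tau|)$. For part (ii), take $\Lambda=\min(L,K_0\kappa_\tau)$ if $\tau\ge0$ and $\Lambda=1$ if $\tau<0$. In both cases $\Lambda\le K\Lambda_\tau$. Theorem~\ref{thm:main} and the bound $E|\hat E(IF)|\le K\Lambda n^{-1/2}$ give the claim. We now prove part (i), with absolute constants.

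\medskip\noindent\emph{Step 1: Reduction to two moduli.}
Take $2\le\ell\le L$, a pair $F$ on $\{0,\ldots,\ell-1\}$ and $\beta\in\{-1,0,1\}$. They define a \emph{shift family}
\[
F_1^\theta(k)=F_1(k)-\theta,\qquad F_0^\theta(k)=F_0(k)-\beta\theta\qquad(0\le k\le\ell-2).
\]
Only the masses of levels $0$ and $\ell-1$ depend on $\theta$. Call $\theta$ admissible if these masses are at least $1/16$ in both arms. The admissible values form an interval. If $\theta$ is admissible and $|t|\le1/16$, then $F^{\theta+t}$ is a pair of distributions, and bounding $\KL$ by the chi-squared divergence gives
\begin{equation}\label{eq:shift}
D(F^{\theta+t}\|F^\theta)\le64t^2 .
\end{equation}
Now write $\mu(\theta)=m(F^\theta)$, and define
\[
\omega_1(h)=\sup|\mu(\theta+t)-\mu(\theta)|,\qquad\omega_2(h)=\sup|\mu(\theta+t)-2\mu(\theta)+\mu(\theta-t)| .
\]
The suprema are over shift families and $0\le t\le h$, with all arguments admissible. In $\omega_1$ only families with $\beta=0$ are allowed. We claim that
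\begin{equation}\label{eq:red}
4\mathcal R\ge\max\{\omega_1(n^{-1/2}/16),\ \omega_1(\epsilon_e\epsilon/32),\ \omega_2(\epsilon/16)\}.
\end{equation}
In each case take the constant fits $(1/2,F^\theta)$. By \eqref{eq:shift}, all laws used below belong to $\mathcal P(\hat e,\hat F)$.

For the first term, compare the constant laws $(1/2,F^\theta)$ and $(1/2,F^{\theta+t})$. Their $n$-fold products have divergence at most $32nt^2\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$, so one of the two risks is at least $3|\mu(\theta+t)-\mu(\theta)|/8$.

For the second term, apply Lemma~\ref{lem:mix} with $F^\pm=F^{\theta\pm\epsilon/16}$, once with $\delta=0$ and once with $\delta=16t/\epsilon\le\epsilon_e/2$. Both $\mu(\theta)$ and $\mu(\theta+t)$ are then within $2\mathcal R$ of the same number. For the third term, apply the lemma with $F^\pm=F^{\theta\pm t}$ and $\delta=0$. This proves \eqref{eq:red}.

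It now suffices to show that, for $0<h\le1/16$,
\begin{equation}\label{eq:goal}
K\omega_1(h)\ge\min(1,\Lambda_\tau h),\qquad K\omega_2(h)\ge\min\{1,\Lambda_\tau h\min(1,\kappa_\tau h)\}.
\end{equation}
A difference of order $j$ with step $Mt$ is a sum of $M^j$ differences of order $j$ with step $t$, with arguments in the same range. Taking $M=\lceil s/h\rceil$ gives
\begin{equation}\label{eq:scale}
\omega_j(h)\ge\{h/(2s)\}^j\omega_j(s)\qquad(0<h\le s,\ j=1,2).
\end{equation}

\medskip\noindent\emph{Step 2: Moderate dependence.}
Take $\ell=2$, $F_1(0)=F_0(0)=1/2$ and $t=7/16$. By \eqref{eq:m}, $m=v_0-C(u_0,v_0)$. For $\beta=0$, the Fr\'echet bounds give
\[
\mu(t)-\mu(-t)=C(15/16,1/2)-C(1/16,1/2)\ge3/8 .
\]
The second differences at $\theta=0$ for $\beta=1$ and $\beta=-1$ differ by the mass that $C$ gives to $[1/16,15/16]^2$, which is at least $3/4$. Hence $\omega_j(1)\ge3/8$ for $j=1,2$, and \eqref{eq:scale} gives $K\omega_j(h)\ge h^j$. This proves the first part of \eqref{eq:goal} for $\tau\le255/256$, and the second for $|\tau|\le255/256$.

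\medskip\noindent\emph{Step 3: Strong positive dependence.}
Let $\gamma=1-\tau<1/256$. If $(U',V')$ is an independent copy of $(U,V)$, then $U-V=E\{\one(U'<U)-\one(V'<V)\mid U,V\}$. So $E|U-V|$ is at most the probability of discordance:
\begin{equation}\label{eq:DG}
E|U-V|\le\gamma/2 .
\end{equation}
This is the copula form of an inequality of \citet{diaconis1977}.

Let $s=\max(h,16\gamma)\le1/16$. Choose $\ell-1=\min\{L-1,\lfloor1/(2s)\rfloor\}$ and $b=1/\{2(\ell-1)\}$. Then $\min(Ls,1/2)\le s/b\le1$. For $z\in[0,1)$, consider the shift family with $\beta=0$ and
\[
F_1(k)=F_0(k)=v_k=1/4+(k+z)b\qquad(0\le k\le\ell-2).
\]
Every $|\theta|\le s$ is admissible, and $\mu(\theta)$ is the probability that $V\le v_k<U+\theta$ for some $k$. Let $\mu_*$ be the average of $\mu$ over a uniform $z$. Then
\[
\mu_*(\theta)=E\min\bigl\{1,\ b^{-1}\,\mathrm{length}\bigl([V,U+\theta)\cap[1/4,3/4)\bigr)\bigr\}.
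\]
Clearly $\mu_*(-s)\ge0$, and \eqref{eq:DG} gives $\mu_*(0)\le\gamma/(2b)\le s/(32b)$. By Markov's inequality, the event $\{1/4\le V\le1/2,\ |U-V|\le s/2\}$ has probability at least $1/4-\gamma/s\ge3/16$. On this event the length at $\theta=s$ is at least $s/2$. Thus $\mu_*(s)\ge3s/(32b)$.

Both $\mu_*(s)-\mu_*(0)$ and $\mu_*(s)-2\mu_*(0)+\mu_*(-s)$ are therefore at least $s/(32b)$. Each of these bounds is met by $\mu$ for some $z$, so
\begin{equation}\label{eq:omega}
\omega_j(s)\ge\min(Ls,1/2)/32\qquad(j=1,2).
\end{equation}
Since $h/s=\min(1,\kappa_\tau h/16)$, inequality \eqref{eq:scale} yields
\[
K\omega_1(h)\ge\min(1,\Lambda_\tau h),\qquad K\omega_2(h)\ge\min(1,\Lambda_\tau h)\min(1,\kappa_\tau h).
\]
This is \eqref{eq:goal}, because $\Lambda_\tau\le\kappa_\tau$.

\medskip\noindent\emph{Step 4: Strong negative dependence.}
Let $\tau<-255/256$. The copula $C^*$ of $(U,1-V)$ has Kendall's tau $-\tau$, and $C(u,v)=u-C^*(u,1-v)$. Apply Step~3 to $C^*$ with two levels. The second differences of $C^*(\cdot,v)$ and $C(\cdot,1-v)$ have the same absolute value, and admissibility is unchanged by $v\mapsto1-v$. Hence $\omega_2(s)\ge s/16$ for $C$, where $s=\max\{h,16(1+\tau)\}$. By \eqref{eq:scale}, $K\omega_2(h)\ge h\min(1,\kappa_\tau h)$. As $\Lambda_\tau\le1$, this is the remaining case of \eqref{eq:goal}. \qed

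\subsection*{Proof of Proposition~\ref{prop:fail}}

For part (i), Lemma~\ref{lem:mix} with $\delta=0$ gives
\[
4\mathcal R_\infty(t)\ge|C(u+t,v)-2C(u,v)+C(u-t,v)|\qquad(t\le u\le1-t).
\]
As $t\to0$, the Clayton copula satisfies $C(ts,2t)/t\to(s^{-\rho}+2^{-\rho})^{-1/\rho}$, which is strictly concave in $s$. The Gumbel copula satisfies $\{1-C(1-ts,1-2t)\}/t\to(s^\rho+2^\rho)^{1/\rho}$, which is strictly convex for $\rho>1$. In both cases take $s=1,2,3$.

For the Gaussian copula take $u=2t$ and $v=\Phi\{\rho\Phi^{-1}(2t)\}$. By \eqref{eq:gauss}, $C_{uu}=-\rho\Phi'(z)/\{\nu\Phi'(x)\}$ has constant sign. When the first argument lies in $[t,3t]$, $z$ stays bounded and $\Phi'(x)\le Kt\{\log(1/t)\}^{1/2}$. The second difference therefore has absolute value at least $t\{\log(1/t)\}^{-1/2}/K$.

For part (ii), let $F_1^+$ be uniform on the odd levels and $F_0^+$ uniform on the even levels. Obtain $F^-$ by exchanging the arms. Both components of $F^\circ$ are uniform on all levels, and the distribution functions in $F^\pm$ are within $1/L$ of them. There are no ties under $F^\pm$, so $m(F^+)+m(F^-)=1$. On the other hand $m(F^\circ)=(1-1/L)/2$. Lemma~\ref{lem:mix} gives the bound $1/(4L)$. \qed

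\subsection*{Proof of Proposition~\ref{prop:band}}

Constants may now depend on $\mathcal J$, on which $\kappa$ is bounded. We use choice (a). Let $\Omega=\log\{1/(\bar u\bar v)\}$. In the notation of the proof of Proposition~\ref{prop:families}, we first check that
\begin{equation}\label{eq:rho}
|\partial_\rho\log c|+|s_a|+|\partial_\rho s_a|\le K\Omega\qquad(\rho\in\mathcal J).
\end{equation}
For the Gaussian copula the left side is at most $K(1+x^2+y^2)$, and $x^2+y^2\le2\Omega$. For the Clayton copula, $0\le\log Q\le\rho\Omega$, $0\le\partial_\rho\log Q\le\Omega$ and $\partial_\rho p=-p(\log u+\partial_\rho\log Q)$. For the Gumbel copula, the quantities $r$, $|\log x|$, $|\log y|$ and $|\log r|$ are at most $K\Omega$. In addition, $1/(r+\rho-1)$ and
\[
\partial_\rho\log r=\rho^{-2}\{p\log p+(1-p)\log(1-p)\}
\]
are bounded. Substitution in the formulas for $c$ and $s_1$ gives \eqref{eq:rho} for these three families. The Frank density is positive and smooth on $[0,1]^2\times\mathcal J$, so \eqref{eq:rho} holds for it too.

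By \eqref{eq:rho}, the function $\alpha(u)=\int(|\partial_\rho c|+\bar u|\partial_\rho c_u|)\,dv$ is at most $KE(\Omega^2\mid U=u)$. Since $U$ and $V$ are uniform, $\|\alpha\|_4\le K$. Formula \eqref{eq:h} is linear in $(c,c_u)$. By Fubini's theorem, $h_1(s)$ is absolutely continuous in $\rho$ for almost every $s$, with
\[
|\partial_\rho h_1(s)|\le\alpha(s)+\int_0^1\alpha+\int_s^1\frac{\alpha(u)}u\,du+\int_0^s\frac{\alpha(u)}{1-u}\,du .
\]
The same holds for $h_0$. The second inequality in \eqref{eq:hardy} and Jensen's inequality give $\int(\partial_\rho\varphi_a)^4\,dF_a\le K$ for every pair $F$. Also $|\partial_\rho m|\le\int\alpha\le K$.

The sets $B_a$ and the envelopes $\hat b_a$ do not depend on $\rho$. Cauchy--Schwarz under $\hat F_a$, the bound on $r_a$ off $B_a$, and \eqref{eq:b} give $\int_{B_a^c}(\partial_\rho\hat\varphi_a)^2\,dF_a\le K$. Consequently
\[
\sup_\rho\{\|\partial_\rho S_\rho\|_2+\|\partial_\rho IF_\rho\|_2\}\le K,\qquad E\sup_\rho|T_\rho|\le K\epsilon^2 .
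\]
By \eqref{eq:ST}, $\delta_n=\sup_\rho\|S_\rho\|_2=o_p(1)$. Every absolutely continuous function $Z$ on $\mathcal J$ satisfies
\begin{equation}\label{eq:sob}
\sup_{\mathcal J}Z^2\le K\int_{\mathcal J}Z^2+2\Bigl(\int_{\mathcal J}Z^2\int_{\mathcal J}Z'^2\Bigr)^{1/2}.
\end{equation}
Apply this to $n^{1/2}(\hat E-E)S_\rho$ and to $n^{-1/2}\sum_iN_iS_\rho(O_i)$. In both cases the expected squared supremum is at most $K(\delta_n^2+\delta_n)$. The corresponding processes for $T_\rho$ are uniformly $O_p(n^{1/2}\epsilon^2)$, and \eqref{eq:bias} is uniform in $\rho$. Hence $n^{1/2}\{\hat\psi_w(\rho)-\psi_w(\rho)\}=n^{1/2}\hat E(IF_\rho)+o_p(1)$ uniformly on $\mathcal J$.

The map $\rho\mapsto IF_\rho(O)$ is a square-integrable random element of the Sobolev space $H^1(\mathcal J)$. By the central limit theorem in Hilbert space and \eqref{eq:sob}, $\{IF_\rho:\rho\in\mathcal J\}$ is a Donsker class. This gives the first limit. The multiplier process equals $n^{-1/2}\sum_iN_iIF_\rho(O_i)+o_p(1)$ uniformly in $\rho$. For a Donsker class, this process converges conditionally, in probability, to the limit of the empirical process \citep[Theorem 2.9.6]{vdv1996}. This gives the second limit. \qed

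\end{document}
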